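# MONOTONE EQUILIBRIUM PROBLEMS AND MIXED VARIATIONAL INEQUALITIES OF BROWDER TYPE: A SHARP DIMENSION THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shrinking projection method of Wang and Zhang uses one kind of resolvent for equilibrium problems and another for mixed variational inequalities of Browder type. We determine when the first kind can be replaced by the second. Consider the bifunctions on a closed convex set $C$ that satisfy the usual conditions $(A_1)$–$(A_4)$ and a bound $|f(x,y)|\le M\|x-y\|$. All of them are represented by mixed variational inequalities with a continuous operator and a convex function if and only if $\dim C\le2$. If the operator must also be monotone, the condition is $\dim C\le1$. For $\dim C\ge3$, representation fails for an open dense set of these bifunctions, and in a Hilbert space the zero inequality can be a best approximation. The planar case rests on an exact existence theorem: a function $c$ is the curl of a monotone map from $\mathbb R^2$ into a convex body $K$ if and only if $\int c^2\le4\operatorname{area}(K)$, and the map can be chosen continuous when the inequality is strict. An application to maximal monotone operators is given.

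**Keywords.** Mixed variational inequality of Browder type; Equilibrium problem; Resolvent; Maximal monotone operator; Prescribed curl.

## 1. Introduction

Throughout, $C$ denotes a nonempty closed convex subset of a real Banach space $E$, and $\dim C$ is the dimension of its affine hull. The equilibrium problem [2] for $f:C\times C\to\mathbb R$ asks for $x\in C$ with
$$f(x,y)\ge0,\quad\forall y\in C.\tag{1.1}$$
Its mixed form uses $f^\psi(x,y)=f(x,y)+\psi(y)-\psi(x)$, where $\psi:C\to\mathbb R$ is convex. The standard hypotheses, for all $x,y,z\in C$, are:

$(A_1)$ $f(x,x)=0$;

$(A_2)$ $f(x,y)+f(y,x)\le0$;

$(A_3)$ $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$;

$(A_4)$ $f(x,\cdot)$ is convex and lower semicontinuous.

Given a continuous $A:C\to E^*$ and a convex $\varphi:C\to\mathbb R$, the mixed variational inequality of Browder type [3] asks for $x\in C$ with
$$\langle y-x,Ax\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C.\tag{1.2}$$
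The solutions of all linear perturbations of these problems are recorded by the operators
$$B_f(x)=\{b\in E^*:f(x,y)\ge\langle y-x,b\rangle,\ \forall y\in C\},$$
$$B_{A,\varphi}(x)=\{b\in E^*:\langle y-x,Ax\rangle+\varphi(y)-\varphi(x)\ge\langle y-x,b\rangle,\ \forall y\in C\}.$$
Both are taken to be empty outside $C$.

In 2014, Wang and Zhang [1] proposed a shrinking projection method for a system of mixed equilibrium problems, a system of inequalities (1.2) with monotone operators, and a family of fixed point problems. With $J$ the duality mapping, their iteration uses resolvents of the two forms
$$T_r=(J+rB_{f^\psi})^{-1}J,\qquad F_r=(J+rB_{A,\varphi})^{-1}J.$$
They note that a continuous monotone operator gives a bifunction satisfying $(A_1)$–$(A_4)$, so each of their maps $F_r$ is a map $T_r$. If the converse held, the method could be stated with Browder inequalities alone, and all discontinuities of the operators could be placed in convex functions.

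A converse is known when set-valued operators are allowed. It is due to Aoyama, Kimura and Takahashi [4].

**Theorem AKT.** *If $E$ is smooth, strictly convex and reflexive and $f$ satisfies $(A_1)$–$(A_4)$, then $B_f$ is maximal monotone.*

The question is therefore whether a subdifferential can absorb the discontinuities of a monotone operator. Asplund's decomposition [5], studied further by Borwein and Wiersma [6], splits off a subdifferential and leaves an irreducible monotone remainder, but does not make that remainder continuous. Alberti and Ambrosio [7] describe the singular sets and Jacobians of monotone operators in finite dimensions. Any continuous remainder must have the same curl as the operator, and the relevant existence theorem is that of Bourgain and Brezis [8]. After a rotation, its planar case contains the following statement.

**Theorem BB.** *Every periodic, locally square integrable function $c$ on $\mathbb R^2$ with mean zero is the curl of a continuous periodic field $G$ with $\|G\|_\infty\le\mathrm{const}\,\|c\|_2$, the norms being taken over a period cell.*

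This theorem gives no monotonicity, so it does not produce a convex function $\varphi$.

In this paper we settle the question for bifunctions of bounded slope, that is, those with $|f(x,y)|\le M\|x-y\|$ for some $M$. Theorem 3.1 shows that the reduction to (1.2) fails as soon as $\dim C\ge3$, even if $A$ need not be monotone and $\varphi$ need not be convex. It also gives the optimal lower bound for the error in Hilbert spaces. Theorem 3.3 solves the planar curl equation by monotone fields, with the exact constant. From it we deduce that the reduction always succeeds in the plane, with $-A$ monotone. As far as we know, these results are new. They do not depend on the convergence theorem of [1].

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $R(x_1,x_2)=(-x_2,x_1)$. For a planar field, $\operatorname{curl}G=\partial_1G_2-\partial_2G_1$ in the sense of distributions. A convex body is a compact convex set $K$ with nonempty interior, and $h_K$ is its support function. A map is always single-valued. A monotone map on an open subset of $\mathbb R^d$ is locally bounded and continuous almost everywhere (see [7]).

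**Definition 2.1.** *Let $\mathcal M(C)$ be the set of bifunctions satisfying $(A_1)$–$(A_4)$ whose slope*
$$\|f\|=\inf\{M\ge0:|f(x,y)|\le M\|x-y\|,\ \forall x,y\in C\}$$
*is finite. It carries the metric $\|f-g\|$.*

Conditions $(A_1)$–$(A_4)$ are preserved by sums, positive multiples and locally uniform limits. Thus $\mathcal M(C)$ is a convex cone and a complete metric space. For $f\in\mathcal M(C)$ and $x\in C$, the Hahn–Banach sandwich theorem, applied to $f(x,\cdot)\ge-\|f\|\,\|\cdot-x\|$, gives an element of $B_f(x)$ of norm at most $\|f\|$. Every selection of $B_f$ is monotone by $(A_2)$.

**Definition 2.2.** *A pair $(A,\varphi)$, with $A:C\to E^*$ continuous and $\varphi:C\to\mathbb R$ convex,* represents *$f$ if $B_{A,\varphi}=B_f$.*

*More generally, let $A$ and $\varphi$ be defined near $p$ in $C$, with $A$ continuous at $p$ and $\varphi$ an arbitrary real function. The pair has* error at most $\delta$ at $p$ *if, for all $x,y$ in some neighborhood of $p$ in $C$ and all $b\in B_f(x)$,*
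$$\langle y-x,Ax\rangle+\varphi(y)-\varphi(x)\ge\langle y-x,b\rangle-\delta\|y-x\|.\tag{2.1}$$

**Remark 2.3.**

(1) In the spaces of [1], $J$ is a bijection. Hence $(A,\varphi)$ represents $f^\psi$ exactly when $T_r=F_r$ for one, or equivalently every, $r>0$.

(2) A representing pair has error zero at every point. So does each member of any system with $B_f=\bigcap_iB_{A_i,\varphi_i}$. The zero pair $(0,0)$ always has error at most $\|f\|$.

(3) Suppose that $\dim C=d<\infty$, and let $Y=\operatorname{span}(C-C)$. Functionals enter the definitions only through their restrictions to $Y$, and there is a linear extension operator $Y^*\to E^*$. Questions of representability can therefore be treated in any affine coordinates, with $C\subset\mathbb R^d$.

We shall use the following lemmas.

**Lemma 2.4.** [12] *Let $K\subset\mathbb R^d$ be nonempty, compact and convex, and let $\Gamma\subset\mathbb R^d\times K$ be monotone. For each $x\in\mathbb R^d$ there is $b\in K$ such that $\Gamma\cup\{(x,b)\}$ is monotone.*

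By Zorn's lemma, $\Gamma$ lies in a set $\widehat\Gamma$ that is maximal among monotone subsets of $\mathbb R^d\times K$. This set is closed, and it projects onto $\mathbb R^d$ by Lemma 2.4. In particular, a monotone map from a subset of $\mathbb R^d$ into $K$ extends to a monotone map $\mathbb R^d\to K$.

**Lemma 2.5.** *Let $b$ be a monotone map on a set $S\subset\mathbb R^d$ with $|b|\le M$. There is $g\in\mathcal M(\mathbb R^d)$ with $\|g\|\le M$ and $b(x)\in B_g(x)$ for all $x\in S$.*

**Proof.** Let $\Gamma$ be the graph of $b$ and $K$ the closed ball of radius $M$ about $0$. Put
$$g(x,y)=\max\{\langle y-x,v\rangle:(x,v)\in\widehat\Gamma\}.$$
Monotonicity of $\widehat\Gamma$ gives $(A_2)$. Since $\widehat\Gamma$ is closed and $K$ is compact, $g(\cdot,y)$ is upper semicontinuous, which gives $(A_3)$. The other assertions are immediate. □

**Lemma 2.6.** *Let $f\in\mathcal M(C)$, and let $b$ be a selection of $B_f$. Suppose that $A:C\to E^*$ is continuous, $\varphi$ is convex and Lipschitz on $C$, and*
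$$\varphi(y)-\varphi(x)\ge\langle y-x,b(x)-Ax\rangle,\quad\forall x,y\in C.$$
*Then $(A,\varphi+\psi)$ represents $f^\psi$ for every convex $\psi:C\to\mathbb R$.*

**Proof.** Fix $x,y\in C$, and put $e=y-x$ and $x_t=x+te$. The number $\langle e,b(x_t)-Ax_t\rangle$ is a subgradient of $s\mapsto\varphi(x_s)$ at $t$. Hence
$$\lim_{t\downarrow0}\langle e,b(x_t)\rangle=\langle e,Ax\rangle+\varphi'(x;e)=:L(e).$$
By $(A_2)$,
$$f(x,x_t)\le-f(x_t,x)\le t\langle e,b(x_t)\rangle.$$
By $(A_3)$,
$$f(x,y)\ge\limsup_{t\downarrow0}f(x_t,y)\ge\lim_{t\downarrow0}(1-t)\langle e,b(x_t)\rangle=L(e).$$
With $x_s$ in place of $y$, the last inequality reads $f(x,x_s)\ge sL(e)$. Thus $f(x,x_t)/t\to L(e)$.

Consequently, for each $v\in E^*$, the convex functions
$$y\mapsto f^\psi(x,y)-\langle y-x,v\rangle,\qquad y\mapsto\langle y-x,Ax-v\rangle+(\varphi+\psi)(y)-(\varphi+\psi)(x)$$
vanish at $x$ and have the same directional derivatives there. One is nonnegative on $C$ exactly when the other is. □

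Next we introduce the obstruction to representability. Let $f\in\mathcal M(C)$, let $b$ be any selection of $B_f$, and put $x_t=x+t(y-x)$ for $x,y\in C$. The function $\beta(t)=\langle y-x,b(x_t)\rangle$ is nondecreasing, and
$$(t-s)\beta(s)\le f(x_s,x_t)\le(t-s)\beta(t),\qquad0\le s<t\le1.$$
It follows that
$$I_f(x,y):=\lim_{n\to\infty}\sum_{i=0}^{n-1}f(x_{i/n},x_{(i+1)/n})=\int_0^1\beta(t)\,dt.\tag{2.2}$$
For a closed polygonal path $\gamma$ in $C$, let $I_f(\gamma)$ be the sum of (2.2) over its sides. Reversing $\gamma$ changes the sign of $I_f(\gamma)$. When $\dim C\ge1$, define
$$\kappa_f(p)=\lim_{r\downarrow0}\ \sup_\gamma\frac{|I_f(\gamma)|}{\operatorname{length}(\gamma)},$$
where $\gamma$ ranges over the nonconstant closed polygonal paths in $C$ within distance $r$ of $p$.

**Lemma 2.7.** *Let $f,g\in\mathcal M(C)$, $p\in C$ and $\varepsilon>0$. Then:*

(1) *$|\kappa_f(p)-\kappa_g(p)|\le\|f-g\|$ and $\kappa_{f+\varepsilon g}(p)\ge\varepsilon\kappa_g(p)-\kappa_f(p)$;*

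(2) *if some pair has error at most $\delta$ for $f$ at $p$, then $\delta\ge\kappa_f(p)$.*

**Proof.** The sums in (2.2) are linear in $f$, and $|I_f(\gamma)-I_g(\gamma)|\le\|f-g\|\operatorname{length}(\gamma)$. This gives (1).

For (2), take a closed polygonal path $\gamma$ near $p$, subdivide it, and add (2.1) over consecutive vertices. The terms containing $\varphi$ cancel. Since the increments add up to zero, $A$ may be replaced by $A-Ap$. Refining the subdivision gives
$$I_f(\gamma)\le\Big(\delta+\sup_{x\in\gamma}\|Ax-Ap\|\Big)\operatorname{length}(\gamma).$$
Apply this to both orientations and use the continuity of $A$ at $p$. □

**Lemma 2.8.** *Let $\Omega\subset\mathbb R^2$ be open and convex, and let $H:\Omega\to\mathbb R^2$ be monotone with $\operatorname{curl}H=0$. There is a convex $\varphi:\Omega\to\mathbb R$ with $H(x)\in\partial\varphi(x)$ for every $x\in\Omega$.*

**Proof.** By the Poincaré lemma, $H=\nabla\varphi$ almost everywhere for a locally Lipschitz $\varphi$. Fix $x$. Fubini's theorem in polar coordinates shows that, for almost every $y$,
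$$\varphi(y)-\varphi(x)=\int_0^1\langle y-x,H(x+t(y-x))\rangle\,dt\ge\langle y-x,H(x)\rangle.$$
By continuity, the inequality holds for every $y$. Since $x$ was arbitrary, $\varphi$ is convex. □

**Lemma 2.9.** (Minkowski's inequality, see [13]) *Let $P\subset\mathbb R^2$ be a convex polygon, possibly degenerate, with side lengths $\ell_j$ and outer unit normals $e_j$. For every convex body $K\subset\mathbb R^2$,*
$$\sum_j\ell_jh_K(e_j)\ge2\sqrt{\operatorname{area}(P)\operatorname{area}(K)}.$$

## 3. Main results

We begin with the lower bound.

**Theorem 3.1.** *Let $C$ be a closed convex subset of a real Banach space $E$ with $\dim C\ge3$, and let $p\in C$.*

(1) *If $E$ is a Hilbert space, there is $f\in\mathcal M(C)$ with $\|f\|=1$ for which no pair has error at most $\delta$ at $p$ with $\delta<1$. Thus no pair does better than $(0,0)$.*

(2) *For all $f$ in an open dense subset of $\mathcal M(C)$, the errors of all pairs at $p$ are bounded below by a positive number depending on $f$. In particular, no pair represents $f$.*

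(3) *If $C$ is separable, then for all $f$ in a dense $G_\delta$ subset of $\mathcal M(C)$, no pair with continuous $A$ satisfies (2.1) with $\delta=0$ on any nonempty relatively open subset of $C$.*

**Proof.** The proof has three steps.

*Step 1. A monotone map with rotations of almost unit size on discs shrinking to $p$.*

Choose a nondegenerate tetrahedron in $C$ with vertex $p$, and let $p+Y$ be its affine hull. Give $Y$ a Euclidean structure, and let $Q:E\to Y$ be a bounded projection. If $E$ is a Hilbert space, use the induced structure and the orthogonal projection.

Take orthonormal coordinates $(\xi,z)\in\mathbb R^2\times\mathbb R$ on $p+Y$, with origin $p$ and with the barycenter of the tetrahedron on the positive $z$-axis. For $k\ge1$, put
$$z_k=2^{-k},\qquad r_k=z_k^2/16,\qquad a_k=\sqrt{1-z_k^2},\qquad D_k=\{(\xi,z_k):|\xi|\le r_k\}.$$
Since $r_k/z_k\to0$, the disc $D_k$ lies in $C$ for all large $k$. On the union of the discs, define
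$$b(\xi,z_k)=\Big(\frac{a_k}{r_k}R\xi,\ z_k\Big).$$
Then $|b|\le1$. For $x,y$ in the same disc, $\langle x-y,b(x)-b(y)\rangle=0$. For $x\in D_k$ and $y\in D_l$ with $k<l$,
$$\langle x-y,b(x)-b(y)\rangle\ge(z_k-z_l)^2-2(r_k+r_l)\ge z_k^2/4-4r_k=0.$$
So $b$ is monotone. Let $g\in\mathcal M(\mathbb R^3)$ be given by Lemma 2.5 with $M=1$, and set
$$f_p(x,y)=g(Q(x-p),Q(y-p)).$$
Then $f_p\in\mathcal M(C)$, and $\|f_p\|\le1$ in the Hilbert case.

*Step 2. $\kappa_{f_p}(p)>0$, and $\kappa_{f_p}(p)=1$ in the Hilbert case.*

Let $\gamma$ be a positively oriented regular $m$-gon inscribed in the boundary circle of $D_k$, with Euclidean perimeter $L$. The integral of $R\xi$ along $\gamma$ is twice the enclosed area, namely $Lr_k\cos(\pi/m)$. By (2.2),
$$I_{f_p}(\gamma)=a_kL\cos(\pi/m).$$
Let $k,m\to\infty$. The two norms on $Y$ are equivalent, so $\kappa_{f_p}(p)>0$. In the Hilbert case we obtain $1\le\kappa_{f_p}(p)\le\|f_p\|\le1$. Assertion (1) follows from Lemma 2.7(2).

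*Step 3. The category statements.*

By Lemma 2.7(1), the set $\mathcal U_p=\{f:\kappa_f(p)>0\}$ is open. If $\kappa_f(p)=0$, the same lemma gives $f+\varepsilon f_p\in\mathcal U_p$ for every $\varepsilon>0$. Hence $\mathcal U_p$ is dense, and Lemma 2.7(2) proves (2). For (3), intersect the sets $\mathcal U_p$ over a countable dense subset of $C$ and apply Baire's theorem. □

A single discontinuity of an explicit operator already prevents representation.

**Example 3.2.** *For $x\in\mathbb R^3\setminus\{0\}$, put*
$$P(x)=\sqrt{x_1^2+x_2^2+x_3^4},\qquad B(x)=\nabla P(x)+\frac{x_3^2}{2P(x)^2}(-x_2,x_1,0).$$
*On the closed unit ball $C$, define $f(x,y)=\langle y-x,B(x)\rangle$ for $x\ne0$, and $f(0,y)=\sqrt{y_1^2+y_2^2}$. Then $f\in\mathcal M(C)$, and no pair has error less than $1/4$ at the origin.*

**Proof.** Fix $x\ne0$ and a direction $e\in\mathbb R^3$. A prime will denote the first two coordinates. Put
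$$n=(x',x_3^2)/P,\qquad\eta=(e',2x_3e_3),\qquad\lambda=\langle\eta,n\rangle,\qquad\theta=\eta-\lambda n,\qquad\tau=\langle Rn',\theta'\rangle.$$
In the direction $e$, the derivative of $n$ is $\theta/P$, and the second derivative of $P$ is $(|\theta|^2+\eta_3^2/2)/P$.

The second summand of $B$ is $\frac12(n_3Rn',0)$. Since $e'=\theta'+\lambda n'$ and $\lambda n_3=\eta_3-\theta_3$,
$$P\langle\partial_e(n_3Rn'),e'\rangle=\langle\theta_3Rn'+n_3R\theta',\,\theta'+\lambda n'\rangle=\tau(2\theta_3-\eta_3).$$
Using $|\theta|^2\ge\tau^2+\theta_3^2$, we obtain
$$P\langle DB(x)e,e\rangle\ge\tau^2+\theta_3^2+\tau\theta_3-\tfrac12\tau\eta_3+\tfrac12\eta_3^2\ge\tfrac34\tau^2-\tfrac12\tau\eta_3+\tfrac12\eta_3^2\ge0.$$
Thus $B$ is monotone along segments that avoid $0$, and by continuity it is monotone on $\mathbb R^3\setminus\{0\}$. Also $\langle y,B(y)\rangle\ge P(y)\ge|y'|$ for $y\ne0$. This proves $(A_2)$.

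As $t\downarrow0$, $B(tz)$ tends to $(z'/|z'|,0)$ if $z'\ne0$, and to $0$ if $z'=0\ne z_3$. This gives $(A_3)$ at the origin, and elsewhere $(A_3)$ follows from continuity. Conditions $(A_1)$ and $(A_4)$ are clear, and $B$ is bounded on $C\setminus\{0\}$.

On the circle $x_3=z$, $|x'|=z^2$, the tangential component of $B$ equals $1/4$. Approximating these circles by inscribed polygons and letting $z\downarrow0$ gives $\kappa_f(0)\ge1/4$. Now apply Lemma 2.7(2). □

To show that three dimensions are needed, we determine the curls of planar monotone maps.

**Theorem 3.3.** *Let $K\subset\mathbb R^2$ be a convex body and $c$ a distribution on $\mathbb R^2$. There is a monotone map $G:\mathbb R^2\to K$ with $\operatorname{curl}G=c$ if and only if $c\in L^2(\mathbb R^2)$ and*
$$\int_{\mathbb R^2}c^2\le4\operatorname{area}(K).\tag{3.1}$$
*If the inequality is strict, $G$ can be chosen continuous.*

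**Proof.** The proof has four steps. We use twice the fact that, for a symmetric positive semidefinite $2\times2$ matrix $S$ and a real number $u$,
$$\det(S+uR)=\det S+u^2\ge u^2.\tag{3.2}$$
All mollifiers are smooth, nonnegative and compactly supported.

*Step 1. Condition (3.1) is necessary.*

A mollification $G_\varepsilon$ of $G$ is smooth and monotone and takes values in $K$. The antisymmetric part of $DG_\varepsilon$ is $\frac12c_\varepsilon R$, where $c_\varepsilon$ is the mollification of $c$. For $\delta>0$, the map $G_\varepsilon+\delta I$ is injective. For every disc $D$, (3.2) and a change of variables give
$$\frac14\int_Dc_\varepsilon^2\le\int_D\det(DG_\varepsilon+\delta I)\le\operatorname{area}(K+\delta D).$$
Let $\delta\downarrow0$, and then let $D$ increase to $\mathbb R^2$. Weak compactness in $L^2$ gives (3.1) as $\varepsilon\downarrow0$.

*Step 2. A dual inequality.*

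Call a smooth, compactly supported matrix field $N=S+uR$ *admissible* if $S$ is symmetric and positive semidefinite everywhere. Divergences are taken row by row. We claim that every admissible field satisfies
$$2\sqrt{\operatorname{area}(K)}\,\|u\|_2\le\int_{\mathbb R^2}h_K(-\operatorname{div}N).\tag{3.3}$$

By approximation from inside, we may assume that $K$ is a polygon. Let $e_1,\dots,e_m$ be its outer unit normals in counterclockwise order. Every vector is a nonnegative combination of two consecutive normals, and $h_K$ is linear on the cone they span. Hence there are continuous, compactly supported functions $v_j\ge0$ with
$$-\operatorname{div}N=\sum_jv_je_j,\qquad h_K(-\operatorname{div}N)=\sum_jv_jh_K(e_j).$$
Put
$$\ell_j=\int_{\mathbb R^2}v_j,\qquad w_j(x)=\int_0^\infty v_j(x-te_j)\,dt,\qquad\widetilde N=N+\sum_jw_j\,e_j\otimes e_j.$$
Since $\partial_{e_j}w_j=v_j$, the continuous field $\widetilde N$ is divergence free. The rows of $R\widetilde NR^T$ are therefore curl free, so there is a $C^1$ map $H:\mathbb R^2\to\mathbb R^2$ with $DH=R\widetilde NR^T$. As $w_j\ge0$, (3.2) gives
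$$\det DH=\det\widetilde N\ge u^2.\tag{3.4}$$

Let $N$ be supported in $\{|x|\le\rho\}$, and let $D$ be a much larger disc about the origin. On $\partial D$,
$$DH=\sum_jw_j\,Re_j\otimes Re_j.$$
On this circle, $w_j$ vanishes outside the arc where $|\langle x,Re_j\rangle|\le\rho$ and $\langle x,e_j\rangle>0$. For large $D$, these arcs are disjoint and occur in the order $1,\dots,m$.

Along the $j$th arc, traversed counterclockwise, $s=\langle x,Re_j\rangle$ increases from $-\rho$ to $\rho$, and
$$dH=\Big(\int_{\mathbb R}v_j(sRe_j+te_j)\,dt\Big)Re_j\,ds.$$
Thus $H$ moves along a segment, with total displacement $\ell_jRe_j$. Between the arcs, $H$ is constant.

The closed curve $H|_{\partial D}$ therefore runs once counterclockwise around a convex polygon $P$, possibly degenerate, with side lengths $\ell_j$ and outer normals $e_j$. By (3.4) and Green's formula,
$$\|u\|_2^2\le\int_D\det DH=\oint_{\partial D}H_1\,dH_2=\operatorname{area}(P).$$
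The right side of (3.3) equals $\sum_j\ell_jh_K(e_j)$, so Lemma 2.9 proves the claim.

*Step 3. Condition (3.1) is sufficient.*

On $L^1(\mathbb R^2;\mathbb R^2)$, consider the continuous sublinear functional $\sigma(w)=\int h_K(w)$. By (3.1), (3.3) and the Cauchy–Schwarz inequality, every admissible field satisfies $\int uc\le\sigma(-\operatorname{div}N)$. Define
$$q(w)=\inf\Big\{\sigma(w-\operatorname{div}N)-\int uc:\ N=S+uR\text{ admissible}\Big\}.$$
Then $-\sigma(-w)\le q(w)\le\sigma(w)$. The admissible fields form a convex cone, so $q$ is sublinear.

The Hahn–Banach theorem gives a linear functional dominated by $q$. It is also dominated by $\sigma$, so it has the form $w\mapsto\int\langle G,w\rangle$ with $G\in L^\infty$ and $G(x)\in K$ almost everywhere. Since $q(\operatorname{div}N)\le-\int uc$,
$$\int\langle G,-\operatorname{div}N\rangle\ge\int uc$$
for every admissible $N$.

Taking $N=\pm uR$ gives $\operatorname{curl}G=c$. Taking $N=\chi\,e\otimes e$ with $\chi\ge0$ gives $\partial_e\langle G,e\rangle\ge0$ for every $e$. Hence the mollifications of $G$ are monotone, and so $G$ is monotone on a set of full measure. Lemma 2.4 extends it from that set to a monotone map $\mathbb R^2\to K$.

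*Step 4. Continuity under strict inequality.*

After a translation, assume that $0\in K$. Put $a=2\sqrt{\operatorname{area}(K)}$ and $\eta=a-\|c\|_2>0$. Starting with $c_1=c$, choose mollifiers $\rho_k$ so that
$$c_{k+1}=c_k-\rho_k*c_k\quad\text{satisfies}\quad\|c_{k+1}\|_2\le2^{-k}\eta.$$
Then $c=\sum_k\rho_k*c_k$ in $L^2$, and the numbers $\lambda_k=\|c_k\|_2/a$ have sum at most $1$.

Step 3 gives monotone maps $G_k:\mathbb R^2\to\lambda_kK$ with $\operatorname{curl}G_k=c_k$, where $G_k=0$ if $c_k=0$. The series
$$G=\sum_k\rho_k*G_k$$
converges uniformly. Its sum is continuous and monotone, takes values in $K$, and has curl $c$. □

**Theorem 3.4.** *Let $C\subset\mathbb R^2$ be nonempty, closed and convex, let $f\in\mathcal M(C)$, and let $\varepsilon>0$. There are a continuous $A:\mathbb R^2\to\mathbb R^2$ and a convex $\varphi:\mathbb R^2\to\mathbb R$ such that:*

(1) *$-A$ is monotone and $|A|\le\|f\|+\varepsilon$;*

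(2) *$\varphi$ is $(2\|f\|+\varepsilon)$-Lipschitz;*

(3) *$(A,\varphi+\psi)$ represents $f^\psi$ on $C$ for every convex $\psi:C\to\mathbb R$.*

**Proof.** Choose a selection $b$ of $B_f$ with $|b|\le\|f\|$. By Lemma 2.4, extend it to a monotone map on $\mathbb R^2$ with the same bound. The necessity part of Theorem 3.3 gives
$$\|\operatorname{curl}b\|_2^2<4\pi(\|f\|+\varepsilon)^2.$$
The existence part then gives a continuous monotone $G$ with $|G|\le\|f\|+\varepsilon$ and $\operatorname{curl}G=-\operatorname{curl}b$.

The map $b+G$ is monotone and curl free. By Lemma 2.8, it is a selection of $\partial\varphi$ for a convex $\varphi$, which satisfies (2). Put $A=-G$ and apply Lemma 2.6. □

**Corollary 3.5.** *Let $C$ be a nonempty closed convex subset of a real Banach space.*

(1) *Every $f\in\mathcal M(C)$ has a representing pair if and only if $\dim C\le2$.*

(2) *Every $f\in\mathcal M(C)$ has a representing pair with $A$ monotone if and only if $\dim C\le1$.*

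**Proof.** Assertion (1) follows from Theorems 3.1 and 3.4 and Remark 2.3(3).

If $\dim C\le1$, a bounded selection of $B_f$ is a nondecreasing function on an interval. Take a primitive as $\varphi$, put $A=0$, and apply Lemma 2.6.

It remains to give a counterexample when $\dim C=2$. Choose affine coordinates in which $C\supset[-1,1]\times[0,1]$, and on this rectangle put
$$b(x)=(x_2\operatorname{sgn}x_1,\,-|x_1|).$$
We have $\langle y-x,b(x)\rangle\le x_2|y_1|-y_2|x_1|$. The right side is antisymmetric in $x$ and $y$, so $b$ is monotone. Let $f$ be the restriction to $C\times C$ of the bifunction given by Lemma 2.5.

Suppose that $(A,\varphi)$ represents $f$ and that $A$ is monotone. Then $s=b-A$ is a selection of $\partial\varphi$ on the rectangle. We use the irreducibility of skew maps, as in [6]. On each open square
$$U_\pm=\{0<\pm x_1<1,\ 0<x_2<1\},$$
the map $b=\mp R$ is skew. Since $A$ and $s$ are both monotone, $\langle x-y,s(x)-s(y)\rangle=0$ there. The subgradient inequalities between points of one square are therefore equalities, so $s$ equals a constant $s_\pm$ on $U_\pm$.

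Continuity of $A$ at $(0,x_2)$ now gives $s_+-s_-=(2x_2,0)$ for every $x_2\in(0,1)$. This is impossible. □

**Remark 3.6.** These results compare with earlier work as follows.

(1) When $\dim C\ge2$, the equilibrium resolvents in [1] cannot in general be replaced by the Browder resolvents used there. If $\dim C=2$ and the slopes are bounded, replacement becomes possible once nonmonotone operators are allowed and $\varphi$ may depend on the problem. If $\dim C\ge3$, it remains impossible, even when one equilibrium problem may be replaced by a whole system as in Remark 2.3(2).

(2) Compared with Theorem BB, Theorem 3.3 works on the whole plane, supplies monotonicity and gives the exact constant. For every $c\in L^2(\mathbb R^2)$, the least supremum norm of a monotone solution is $\|c\|_2/(2\sqrt\pi)$. When $c$ is the indicator of a disc, Stokes' theorem shows that nonmonotone solutions do no better. Bourgain and Brezis also obtain $W^{1,2}$ regularity, which is not claimed here.

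(3) The use of duality followed by a series of smooth solutions comes from [8]. Inequality (3.3) is related to Serre's determinant estimates for symmetric positive tensors [9] and to his use of Minkowski's problem in [10]. A related planar determinant inequality for nonsymmetric fields with sign conditions, corresponding to a rectangular $K$, appears in the work of De Philippis and Pigati [11].

## 4. Applications to maximal monotone operators

In the interior of the domain, no bound on the operator is needed. We first localize Theorem 3.3.

**Lemma 4.1.** *Let $\Omega\subset\mathbb R^2$ be nonempty, open and convex. The curl of every monotone map on $\Omega$ belongs to $L^2_{\rm loc}(\Omega)$. Conversely, every $c\in L^2_{\rm loc}(\Omega)$ is the curl of a continuous monotone map on $\Omega$.*

**Proof.** A monotone map is bounded on each closed disc in $\Omega$. Extend its restriction to that disc by Lemma 2.4 and apply Theorem 3.3. This proves the first assertion.

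For the converse, a partition of unity and mollification give $c=c'+c''$ with $c'\in C^\infty(\Omega)$ and $c''\in L^2(\Omega)$. Theorem 3.3, with a large disc $K$, applies to $c''$ extended by zero. By the Poincaré lemma, $c'=\operatorname{curl}H$ for a smooth field $H$ on $\Omega$. It suffices to find $\theta\in C^2(\Omega)$ with $D^2\theta\ge\|DH\|I$, since $H+\nabla\theta$ is then monotone with curl $c'$.

Exhaust $\Omega$ by compact convex sets $L_k\subset\operatorname{int}L_{k+1}$, $k\ge1$. For each $x\notin L_k$, some closed disc contains $L_k$ and omits $x$. If its center is $a$ and its radius is $r$, the function
$$y\mapsto\big(\max\{|y-a|^2-r^2,0\}\big)^3$$
is convex and $C^2$, vanishes on $L_k$, and has positive definite Hessian at $x$.

By compactness, a finite positive combination $\theta_k$ of such functions vanishes on $L_k$ and satisfies $D^2\theta_k\ge\|DH\|I$ on $L_{k+2}\setminus\operatorname{int}L_{k+1}$. The sum $\sum_k\theta_k$ is locally finite. Adding a large multiple of $|y|^2$ gives the required inequality on $L_2$ as well. □

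**Theorem 4.2.**

(1) *Let $B$ be a maximal monotone operator on $\mathbb R^2$, and let $\Omega$ be a nonempty open convex subset of its domain. There are a convex $\varphi:\Omega\to\mathbb R$ and a continuous monotone $G:\Omega\to\mathbb R^2$ such that*
$$B(x)=\partial\varphi(x)-G(x),\quad\forall x\in\Omega.$$

(2) *For every $d\ge3$, there is a maximal monotone operator on $\mathbb R^d$, with full domain and bounded range, that on no open ball is the sum of a continuous map and the subdifferential of a convex function.*

**Proof.** (1) Choose a selection $b$ of $B$ on $\Omega$. By Lemma 4.1, there is a continuous monotone $G$ with $\operatorname{curl}(b+G)=0$. By Lemma 2.8, $b+G$ is a selection of $\partial\varphi$ for a convex $\varphi$. For $x\in\Omega$ and $e\in\mathbb R^2$, it follows that
$$\lim_{t\downarrow0}\langle e,b(x+te)\rangle=\varphi'(x;e)-\langle e,G(x)\rangle.$$
By monotonicity, this limit is at least $\langle e,v\rangle$ for every $v\in B(x)$. Since $B$ is locally bounded on $\Omega$ and has closed graph, $b(x+te)$ has a cluster point in $B(x)$, and equality holds at that point. The closed convex sets $B(x)$ and $\partial\varphi(x)-G(x)$ thus have the same support function, so they coincide.

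(2) Take $C=\mathbb R^d$ and choose $f$ as in Theorem 3.1(3). By Theorem AKT, $B_f$ is maximal monotone. Its values are nonempty and lie in the ball of radius $\|f\|$. A decomposition on an open ball would give (2.1) there with $\delta=0$, contrary to the choice of $f$. □

## References

[1] Z.-M. Wang, X. Zhang, Shrinking projection methods for systems of mixed variational inequalities of Browder type, systems of mixed equilibrium problems and fixed point problems, J. Nonlinear Funct. Anal. 2014 (2014), Article ID 15.

[2] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123–145.

[3] F.E. Browder, Existence and approximation of solutions of nonlinear variational inequalities, Proc. Natl. Acad. Sci. USA 56 (1966), 1080–1086.

[4] K. Aoyama, Y. Kimura, W. Takahashi, Maximal monotone operators and maximal monotone functions for equilibrium problems, J. Convex Anal. 15 (2008), 395–409.

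[5] E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, Proc. Sympos. Pure Math. 18, Part 1, Amer. Math. Soc., Providence, 1970, pp. 1–9.

[6] J.M. Borwein, H. Wiersma, Asplund decomposition of monotone operators, SIAM J. Optim. 18 (2007), 946–960.

[7] G. Alberti, L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, Math. Z. 230 (1999), 259–316.

[8] J. Bourgain, H. Brezis, On the equation $\operatorname{div}Y=f$ and application to control of phases, J. Amer. Math. Soc. 16 (2003), 393–426.

[9] D. Serre, Divergence-free positive symmetric tensors and fluid dynamics, Ann. Inst. H. Poincaré Anal. Non Linéaire 35 (2018), 1209–1234.

[10] D. Serre, Hard spheres dynamics: weak vs strong collisions, Arch. Ration. Mech. Anal. 240 (2021), 243–264.

[11] G. De Philippis, A. Pigati, Michael–Simon inequality for anisotropic energies close to the area via multilinear Kakeya-type bounds, preprint.

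[12] H. Debrunner, P. Flor, Ein Erweiterungssatz für monotone Mengen, Arch. Math. 15 (1964), 445–447.

[13] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, second edition, Cambridge University Press, Cambridge, 2014.
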